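# Keeping Two Optima with Information-Geometric Optimization: A Sharp Threshold at the Critical Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-geometric optimization (IGO) changes its search distribution as little as possible for a given progress. It has been suggested that, with a multimodal family of distributions, this lets one run follow several valleys. We determine when it does, in the infinite-population limit.

The suggestion rests on an experiment with a restricted Boltzmann machine with one hidden unit, on a function with two symmetric optima in $\{0,1\}^d$. We solve this example for large $d$, with its original initialization. With the selection scheme of the experiment, the IGO flow ends with positive mass on both optima, but the smaller mass is $\exp(-2^{d+o(d)})$. The cross-entropy method, usually blamed for losing diversity, gives each optimum mass $1/2+o(1)$.

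Between these two algorithms the transition is sharp. It occurs exactly at the critical step size above which Gaussian IGO converges prematurely on linear functions, and the two optima survive on the premature side. We give the criterion for general selection schemes. For Gaussian mixtures near two minima in $\mathbb R^d$ we find the exact threshold in every dimension. With truncation selection, no step size both avoids premature convergence and keeps the two minima in stable balance.

## 1. Introduction

Many objective functions have several optima of equal quality, and one often wants more than one of them. Optimizers that maintain a probability distribution look well suited to this task, since a mixture can assign one component to each valley. However, all samples are ranked together. The components therefore compete, and one of them may eliminate the others.

*Information-geometric optimization* (IGO; Ollivier, Arnold, Auger and Hansen, 2017) turns any family of distributions into a rank-based natural gradient flow. Its discretization IGO-ML has a step size $\tau\in(0,1]$. It tends to the flow as $\tau\to0$ and, with truncation selection, equals the *cross-entropy method* at $\tau=1$.

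Ollivier et al. discuss diversity in two separate places. First, for one Gaussian on a linear function, they compute a critical step size $\tau_{\rm crit}$ above which the variance collapses (their Section 5.2). Second, they run IGO with a restricted Boltzmann machine (RBM) on a function of 40 bits with two optima, and observe that both optima are usually retained (their Appendix B). They attribute this to the minimal change of diversity along the flow. Both discussions suggest that small steps protect diversity.

Later theory has mostly concerned other questions. It covers monotone improvement (Akimoto and Ollivier, 2013; Guilmeau et al., 2025) and convergence of one Gaussian to one minimum (Akimoto et al., 2012; Kimura and Akimoto, 2026). These convergence results assume that the variance grows on linear functions. Mixtures and clustering have long been used empirically on symmetric problems (Pelikan and Goldberg, 2000), and there are runtime analyses of explicit niching mechanisms on the same two-optimum function (Friedrich et al., 2009; Covantes Osuna and Sudholt, 2018). Le Minh et al. (2025) keep the modes of a natural gradient mixture apart by adding an entropy term. Soletskyi et al. (2024) study vanishing mixture weights in variational inference, where the target is fixed and nothing is ranked. We know of no theorem saying whether rank-based IGO itself keeps two optima.

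We ask which selection schemes and step sizes keep both optima. It turns out that the two kinds of diversity above are governed by the same number, with opposite signs. The factor by which selection multiplies the variance of fitness *within* a component also multiplies the lead of one component *over* another. When it exceeds 1, a tiny lead grows until the other component is no longer selected.

In Section 2 we write down IGO for mixtures and explain this identity.

In Section 3 we follow the RBM example from its random initialization to its limit (Theorem 3).

In Section 4 we treat Gaussian mixtures with full covariance matrices in fixed dimension (Theorem 5 and Proposition 6).

Appendix A discusses the scope of the results, and Appendix B contains the longer proofs.

## 2. Algorithm Description

We first specialize the IGO updates to mixtures, and then introduce the constant that decides the outcome.

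### 2.1 IGO with a Hidden Label

Let $f:X\to\mathbb R$ be the function to minimize. A *selection scheme* is a non-increasing function $w:[0,1]\to[0,\infty)$ with $\int_0^1w=1$ that is not almost everywhere constant. *Truncation selection* is $w(u)=\mathbb 1_{u\le q}/q$ with $0<q<1$.

Given the current distribution $P$, the weight $W(x)$ is the average of $w$ over the interval $[P(f<f(x)),\,P(f\le f(x))]$. If this interval is a point, $W(x)$ is the value of $w$ there. Thus $\mathbb E_PW=1$.

We use mixtures $P(x,h=k)=\pi_kP_k(x)$, $k=1,2$, where $P_k$ belongs to an exponential family with statistics $T$. As in the experiment of Ollivier et al., IGO is applied to the joint law of $x$ and the label $h$ (see also Lin et al., 2019). This joint law is an exponential family with statistics $\mathbb 1_{h=k}$ and $T\mathbb 1_{h=k}$.

With infinitely many samples, one IGO-ML step replaces the expectations of these statistics by their expectations under $gP$, where
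$$g=1-\tau+\tau W .$$
The flow moves each expectation at a speed equal to the covariance of the statistic with $W$ (Ollivier et al., 2017, Theorem 12 and Proposition 9).

To treat both at once, let $\tau=0$ stand for the flow. Write $Dx_t=(x_{t+\tau}-x_t)/\tau$ if $\tau>0$, and $Dx_t=\mathrm dx_t/\mathrm dt$ if $\tau=0$. A subscript $k$ refers to $P_k$.

**Definition 1 (IGO for mixtures).** For $\tau\in[0,1]$, the weights $\pi_k$ and the parameters $\bar T_k=\mathbb E_kT$ evolve by
$$D\pi_k=\pi_k(\mathbb E_kW-1),\qquad D\bar T_k=\frac{\operatorname{Cov}_k(W,T)}{\mathbb E_kg}.\tag{1}$$

For the flow, the normalization of $w$ is no restriction: adding a constant to $w$ has no effect, and rescaling $w$ only rescales time.

### 2.2 The Critical Step Size

Let $Z$ be standard normal, with density $\varphi$ and tail function $\bar\Phi$. Set
$$\beta=\mathbb E[Z\,w(\bar\Phi(Z))]>0,\qquad \alpha=\mathbb E[(Z^2-1)\,w(\bar\Phi(Z))],\qquad \gamma=\alpha-\tau\beta^2 .\tag{2}$$
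For one Gaussian on a linear function, the variance $v$ of $f$ satisfies $Dv=\gamma v$. So $\gamma<0$ is the regime of premature convergence.

For truncation selection, let $\bar\Phi(b)=q$. Then $\beta=\varphi(b)/q$ and $\alpha=b\beta$, so
$$\gamma=\beta^2(\tau_{\rm crit}-\tau),\qquad \tau_{\rm crit}=\frac{qb}{\varphi(b)}.$$
This is the critical step size of Ollivier et al., which we allow to be negative when $q>1/2$. It is less than 1, because $\beta=\mathbb E[Z\mid Z>b]>b$.

### 2.3 Variance Within a Component and Lag Between Components

Both components in (1) are moved by the same map. The derivative of this map has the form familiar from the EM algorithm (Dempster et al., 1977).

**Proposition 2 (Propagation of a lag).** *Fix $g$. For a member $P_\theta$ of the exponential family, let $Q_\theta=gP_\theta/\mathbb E_{P_\theta}g$. The map $\mathbb E_{P_\theta}T\mapsto\mathbb E_{Q_\theta}T$ has Jacobian matrix $\operatorname{Cov}_{Q_\theta}(T)\operatorname{Cov}_{P_\theta}(T)^{-1}$.*

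*Proof.* Both $(P_\theta)$ and $(Q_\theta)$ are exponential families with natural parameter $\theta$. In each, the derivative of the mean of $T$ with respect to $\theta$ is the covariance matrix of $T$. ∎

If the fitness is a nearly Gaussian sufficient statistic, one therefore expects a small lag $\ell$ between two components to obey $D\ell\approx\gamma\ell$. The next section turns this into a statement about whole trajectories.

## 3. Restricted Boltzmann Machines on the Two-Min Function

We now take the model, objective and initialization of Ollivier et al. (2017, Appendix B). For $y\in\{0,1\}^d$ with complement $\bar y$, the *two-min function* is
$$f(x)=\min(\|x-y\|_1,\|x-\bar y\|_1).$$
The RBM with one hidden unit $h\in\{0,1\}$ is
$$P(x,h)\propto\exp\Big(\sum_ia_ix_i+b_0h+\sum_iJ_ix_ih\Big).$$
These are exactly the labelled mixtures of two nondegenerate product measures. The initialization is
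$$J_i\sim\mathcal N(0,1/d),\qquad b_0=-\tfrac12\sum_iJ_i,\qquad a_i=-\tfrac12J_i+\zeta_i,\qquad \zeta_i\sim\mathcal N(0,0.01/d^2),\tag{3}$$
where all $J_i$ and $\zeta_i$ are independent and the second arguments are variances.

**Theorem 3 (Sharp threshold for keeping both optima).** *Fix $w$ and $\tau\in[0,1]$. There are $c,C>0$ such that the following holds with probability tending to 1 over the initialization (3) as $d\to\infty$. In each case below, the law of $x$ under (1) converges to a distribution on $\{y,\bar y\}$. Let $\pi_{\min}$ be the smaller of its two masses.*

1. *If $\gamma<0$, each optimum has probability at least $\frac12-d^{-c}$ at all times $t\ge C\sqrt d$.*
2. *If $\gamma>0$ and $\tau<1$, then $\exp(-Cd\,2^d)\le\pi_{\min}\le\exp(-c\sqrt d)$.*
3. *For truncation selection with $\tau<\tau_{\rm crit}$,*
$$\log\log(1/\pi_{\min})=d\log2+O(\sqrt d\log d).$$
*Moreover, one of the optima has probability at most $2^{-d}e^{C\sqrt d\log d}$ at all times.*

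Appendix B.1 contains the proof.

In case 3, the mass on the second optimum is positive but of no use. At no time is this optimum more likely than under uniform sampling, up to a subexponential factor. Yet the two optima are exactly symmetric, the initial distribution is nearly so, and there is no sampling noise. The value $q=1/5$ of the original experiment gives $\tau_{\rm crit}\approx0.60$, so its flow falls under case 3.

**Corollary 4.** *In the sense of Theorem 3:*

- *The cross-entropy method keeps both optima for every $q$.*
- *The flow with truncation selection keeps both if $q>1/2$ and loses one if $q<1/2$.*
- *If $w$ is not affine on $(0,1)$, the flow keeps both when $w$ is concave and loses one when $w$ is convex.*

*Proof.* The first two claims follow from Section 2.2. For the third, symmetrizing (2) gives $2\alpha=\operatorname{Cov}\big(Z^2,\;w(\bar\Phi(Z))+w(1-\bar\Phi(Z))\big)$. If $w$ is convex and not affine, the second argument is a non-decreasing, non-constant function of $|Z|$, so $\alpha>0$. The concave case is symmetric. ∎

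## 4. Mixtures of Multivariate Normal Distributions

On the cube, choosing $\gamma<0$ is harmless, because the variance of a Bernoulli variable is fixed by its mean. For Gaussians the variance is a free parameter, and the two kinds of diversity come into conflict.

### 4.1 The Threshold in Dimension $d$

Let $f:\mathbb R^d\to\mathbb R$ be smooth, with minimum value 0 attained at exactly two points $x_1,x_2$. Assume that both Hessians are positive definite, and that $f$ is bounded away from 0 outside every neighborhood of $\{x_1,x_2\}$. No symmetry between the valleys is assumed.

Choose matrices $A_k$ with $f(x_k+A_kz)=|z|^2+O(|z|^3)$. Every nondegenerate Gaussian $P_k$ can be written uniquely as the law of
$$x_k+\sqrt{v_k}\,A_k\,\mathcal N(z_k,\,\mathrm I+G_k),\qquad v_k>0,\quad\operatorname{tr}G_k=0.\tag{4}$$
Fix $\pi^*\in(0,1)$. Call a mixture *$\varepsilon$-balanced* if $|\pi_1-\pi^*|$, $|\log(v_2/v_1)|$, $\sqrt{v_1}$, $|z_k|$ and $\|G_k\|$ are all less than $\varepsilon$. This open set describes a favorable situation: both minima have been found, both Hessians have been learned, and the components are equally advanced.

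Let $\chi$ be a chi-square variable with $d$ degrees of freedom, with distribution function $F$ and $q$-quantile $\xi$. Set
$$\tau_d=\frac{d-\xi}{d-\mathbb E[\chi\mid\chi\le\xi]}<1 .$$

**Theorem 5 (Threshold for Gaussian mixtures).** *Consider (1) with truncation selection and $\tau\in[0,1]$. For all small enough $\varepsilon$:*

1. *If $\tau>\tau_d$, every $\varepsilon$-balanced mixture converges weakly to $\pi\delta_{x_1}+(1-\pi)\delta_{x_2}$ for some $\pi=\pi^*+O(\varepsilon)$.*
2. *If $\tau<\tau_d$, Lebesgue-almost every $\varepsilon$-balanced mixture converges weakly to $\delta_{x_1}$ or to $\delta_{x_2}$.*

We prove this in Appendix B.2.

### 4.2 No Step Size Achieves Both Goals

**Proposition 6.** *For all $d\ge1$ and $q\in(0,1)$ we have $\tau_d>\tau_{\rm crit}$. Moreover $\tau_d\to\tau_{\rm crit}$ as $d\to\infty$.*

*Proof.* We compare quantile functions, in the spirit of van Zwet (1964). As functions of $q$, let
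$$I=\mathbb E[(d-\chi)\mathbb 1_{\chi\le\xi}]=2\xi F'(\xi),\qquad J=\varphi(b).$$
Then $I'=d-\xi$, $I''=-2\xi/I$, $J'=b$ and $J''=-1/J$. Also $\tau_d=qI'/I$ and $\tau_{\rm crit}=qJ'/J$. With $\rho=I/J$, we must show that $K=I'J-IJ'=J^2\rho'$ is positive. We have
$$K'=(\rho^2-2\xi)/\rho .$$
At both ends of $(0,1)$, the functions $I$ and $J$ vanish and their derivatives grow at most logarithmically, so $K\to0$.

Suppose $K<0$ on some maximal interval. There $K'$ must take a negative value and later a positive one. But $\rho$ decreases on this interval while $\xi$ increases, so $\rho^2-2\xi$ decreases. This is a contradiction, so $K\ge0$. At a zero of $K$ we would have $K'=\rho'=0$ and $K''=-2\xi'/\rho<0$, which is impossible.

The limit follows from the central limit theorem and uniform integrability. Indeed, the formula for $\tau_d$ is unchanged by increasing affine maps of $\chi$ (reading $d$ as $\mathbb E\chi$), and it gives $\tau_{\rm crit}$ for a normal variable. ∎

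Thus every step size that avoids variance collapse on linear functions falls under case 2 of Theorem 5. For $\tau_{\rm crit}<\tau<\tau_d$, both failures occur.

## 5. Summary and Conclusion

- The growth rate $\gamma$ of the variance on a linear function is also the growth rate of a small lag between two components with nearly Gaussian fitness.
- On the two-min function in high dimension, the sign of $\gamma$ decides whether the RBM keeps both optima. With truncation selection, the smaller mass jumps from about $1/2$ to a doubly exponentially small value at $\tau_{\rm crit}$.
- For Gaussian mixtures the threshold is $\tau_d>\tau_{\rm crit}$. With truncation selection, stable balance between two minima is incompatible with avoiding premature convergence.

Using the natural gradient does not by itself preserve several valleys. Whether they are preserved depends on the selection scheme and the step size, through an explicit criterion.

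## Appendix A. Further Discussion and Perspectives

**The original experiment.** Theorem 3 is asymptotic and concerns exact expectations. It does not contradict observations made at $d=40$ with Gibbs sampling and finite steps in the natural parameters. It shows that, for the flow, the observed balance does not persist in high dimension. Nor does it contradict the entropy property of Ollivier et al. (2017, Proposition 2), which holds to first order in time.

**Cases not covered.** We do not treat $\gamma=0$, which includes the flow with affine $w$. We also omit $\gamma>0$ with $\tau=1$, which cannot occur for truncation selection. Theorem 5 is local. Finite populations, more than two components, and the Fisher metric of the marginal law of $x$ are left open.

## Appendix B. Proofs

### B.1 Proof of Theorem 3 (Sharp Threshold for Keeping Both Optima)

Throughout, $d$ is large. Constants $c,C>0$ do not depend on $d$, and $\tilde O$ hides powers of $\log d$.

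#### B.1.1 Coordinates

Put $s_i=1$ if $x_i=y_i$ and $s_i=-1$ otherwise, and let $S=\sum_is_i$. Then $f=(d-|S|)/2$. So $W$ is a bounded non-decreasing function of $|S|$, determined by the law of $|S|$. The set of optima is $\mathcal O=\{\mathbf 1,-\mathbf 1\}$.

Each component is proportional to $e^{\eta\cdot s}$ for some $\eta\in\mathbb R^d$, and has means $\mu_i=\tanh\eta_i$. Define
$$M_k=\mathbb E_kS,\qquad \sigma(M)^2=d-M^2/d,\qquad\sigma_k=\sigma(M_k),$$
$$L=M_1-M_2,\qquad\ell=L/\sigma_1,\qquad\Lambda=\log(\pi_1/\pi_2).$$
The *spread* of a component is $\max_{i,j}|\eta_i-\eta_j|$.

The dynamics is defined for all times. For $\tau=0$, the vector field is bounded and locally Lipschitz in $(\Lambda,\eta)$. For $\tau>0$, we have $g\ge1$ on $\mathcal O$, so no parameter reaches the boundary.

Replacing one component by its image under $s\mapsto-s$ leaves $W$ unchanged and commutes with (1). Under (3), the two components have parameters $\eta=\pm u+u'$, where $u_i$ and $u'_i$ equal $J_i/4$ and $\zeta_i/2$ up to a common sign. Their weights are proportional to $\prod_i\cosh(u_i\pm u_i')$.

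With probability tending to 1:

- $\max|u_i|\le\sqrt{\log d/d}$ and $\max|u_i'|\le\sqrt{\log d}/d$;
- both $|\sum u_i|$ and $\sqrt d\,|\sum u'_i|$ lie in $[1/\log d,\log d]$.

On this event the two means of $S$ have opposite signs. We reflect the component with negative mean, and number the components so that $L>0$. Using $\tanh'x=1+O(x^2)$, we get at time 0
$$M_k=d^{o(1)},\qquad L=d^{-1/2+o(1)},\qquad\Lambda=\tilde O(d^{-1/2}),\qquad\text{spreads}\le3\sqrt{\log d/d}.\tag{5}$$
Exactly one component was reflected. So if both now converge to $\mathbf 1$, the original components converge to opposite optima.

By (1), $D\Lambda=\tau^{-1}\log(\mathbb E_1g/\mathbb E_2g)$, with the obvious limit at $\tau=0$. Whenever both $\mathbb E_kg$ are bounded below,
$$D\Lambda=c_t\,(\mathbb E_1W-\mathbb E_2W)\quad\text{with }c\le c_t\le C.\tag{6}$$

Let $\mathbb B_M$ denote expectation for i.i.d. spins with $\mathbb B_MS=M$, and let $Y=(S-M)/\sigma(M)$. With the current $W$ held fixed, put
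$$U(M)=\mathbb B_MW,\qquad V(M)=\sigma(M)\,\frac{\mathbb B_M[WY]}{\mathbb B_Mg}.$$
Then $V(0)=0$, and differentiation gives
$$U'=\frac{\mathbb B_M[WY]}{\sigma},\qquad V'=\frac{\mathbb B_M[W(Y^2-1)]}{\mathbb B_Mg}-\tau\Big(\frac{\mathbb B_M[WY]}{\mathbb B_Mg}\Big)^2,\qquad1+\tau V'=\operatorname{Var}_QY,\tag{7}$$
where $Q$ is the law $\mathbb B_M$ reweighted by $g$. In particular $|U'|\le C/\sigma$. Where $\mathbb B_Mg\ge c$, we also have $|V|\le C\sigma$ and $|V'|\le C$.

#### B.1.2 Four Lemmas

The first lemma reduces each component to the single number $M$. It uses the Krawtchouk expansion of Roos (2000).

**Lemma 7 (Binomial approximation).** *For a product measure with $\mathbb ES=M$, let $\kappa^2=e\sum_i(\mu_i-M/d)^2/\sigma(M)^2$. If $\kappa\le1/2$, then every function $G$ of $S$ satisfies*
$$|\mathbb EG-\mathbb B_MG|\le2\kappa^2(\mathbb B_MG^2)^{1/2}.$$
*If component $k$ has $\kappa^2=\tilde O(1/d)$ and $\mathbb B_{M_k}g\ge c$, then*
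$$\mathbb E_kW=U(M_k)+\tilde O(1/d),\qquad DM_k=V(M_k)+\tilde O\big(\min(\sigma_k,\,1+|M_k|)/d\big).\tag{8}$$

*Proof.* Let $\bar\mu=M/d$ and $\delta_i=\mu_i-\bar\mu$. Expand $G=\sum_Ac_{|A|}\prod_{i\in A}(s_i-\bar\mu)$ over subsets $A$ of the coordinates. Orthogonality and $\binom dj\ge(d/j)^j$ give $c_j^2\le(j/\sigma^2)^j\,\mathbb B_MG^2$.

We have $\mathbb EG=\sum_jc_je_j(\delta)$, where $e_j$ is the elementary symmetric polynomial, $c_0=\mathbb B_MG$ and $e_1=0$. Since $e_1=0$, we have $|\prod_i(1+z\delta_i)|\le e^{|z|^2|\delta|^2/2}$ for complex $z$. Cauchy's estimate then gives $|e_j|\le(e|\delta|^2/j)^{j/2}$. So the $j$-th term is at most $\kappa^j(\mathbb B_MG^2)^{1/2}$, which proves the first claim. Applying it to $W$ and to $W(S-M)$ gives (8) with error $\tilde O(\sigma/d)$.

It remains to improve this when $|M|\le\sqrt d$. The function $G=WS$ is odd, so $c_2=0$ at $\bar\mu=0$. In this range $\mathrm dc_2/\mathrm d\bar\mu=(d-2)c_3=O(1)$. Hence $|c_2e_2|\le C\kappa^2|M|$. The terms with $j\ge3$ total $O(\kappa^3\sqrt d)=\tilde O(1/d)$.

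The term $MW$ contributes an error $O(\kappa^2|M|)$. So does the denominator in (1), because $\mathbb B_M[W(S-M)]$ vanishes at $M=0$ and has bounded derivative. ∎

Call a state *regular* if both spreads are at most $6\sqrt{\log d/d}$. Since $\kappa$ is at most a constant times the spread, regular states have $\kappa^2=\tilde O(1/d)$.

**Lemma 8 (The spread grows slowly).** *For each $g_0>0$ there is $\sigma_0$ with the following property. If a component has spread at most 1, $\mathbb Eg\ge g_0$ and $\sigma\ge\sigma_0$, then $|D(\eta_i-\eta_j)|\le C|\eta_i-\eta_j|/d$.*

*Proof.* Let $a_+,a_0,a_-$ be the expectations of $W$ given $s_i+s_j=2,0,-2$. Each spin has variance comparable to $\sigma^2/d$. A sum of independent Bernoulli variables with variance $\varsigma^2$ has a unimodal law with maximum $O(1/\varsigma)$, so the first difference of this law has $\ell^1$ norm $O(1/\varsigma)$. Apply this to the other spins, and then to each half of them. We get
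$$|a_\pm-a_0|\le C/\sigma,\qquad|a_+-2a_0+a_-|\le C/\sigma^2.$$

With $p_i=\Pr(s_i=1)$, equation (1) gives $D\eta_i=H(p_j)$ and $D\eta_j=H(p_i)$, where
$$H(p)=\frac1{2\tau}\log\frac{1-\tau+\tau(pa_++(1-p)a_0)}{1-\tau+\tau(pa_0+(1-p)a_-)},$$
or its limit at $\tau=0$. The numerator and the denominator both equal $\mathbb Eg+O(1/\sigma)$, so $|H'|\le C/\sigma^2$. Finally, $|p_i-p_j|\le C(\sigma^2/d)|\eta_i-\eta_j|$. ∎

**Lemma 9 (Monotonicity).** *If all $\eta_j\ge0$ and $G$ is a non-decreasing function of $|S|$, then $\operatorname{Cov}(G,s_i)\ge0$ for all $i$. Hence $U$ is non-decreasing on $[0,d)$. Once all $\eta_j$ of a component are non-negative, they never decrease.*

*Proof.* With $S'=S-s_i$, the covariance is $\frac12(1-\mu_i^2)\,\mathbb E[G(S'+1)-G(S'-1)]$. The bracket is odd in $S'$ and non-negative for $S'>0$. Each spin is a mixture of the constant 1 and a fair sign. So $S'$ is a mixture of symmetric binomial laws shifted to the right, and $\Pr(S'=m)\ge\Pr(S'=-m)$ for $m>0$. ∎

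Call a state *$R$-interior* if $M_1,M_2\ge R\sqrt d$ and $\sigma_1\ge R$. Put $\gamma_0=\operatorname{Cov}(Z^2,w(2\bar\Phi(|Z|)))>0$.

**Lemma 10 (Normal limits).** *The following hold for regular states with $M_1,M_2>0$ and $d$ large.*

(a) *For each $\varepsilon>0$ there is $r>0$ such that, if $M_1,M_2\le r\sqrt d$, then $|V'-\gamma_0|\le\varepsilon$ on $[0,r\sqrt d]$.*

(b) *For each $R$ there is $c>0$ such that, if $M_2\le R\sqrt d$ and $0\le L\le d^{1/3}$, then on $[M_2,M_1]$ we have $U\ge1/2$, $V(M)\ge cM$ and $1+\tau V'\ge c$.*

(c) *For each $\varepsilon>0$ there are $\ell_1,R>0$ such that, in $R$-interior states with $|\ell|\le\ell_1$, the quantities $U$, $V/\sigma$ and $V'$ are within $\varepsilon$ of $1$, $\beta$ and $\gamma$ between $M_1$ and $M_2$.*

(d) *Let $\tau<1$ and $\ell_0>0$. There are $c,R>0$ such that, in $R$-interior states with $\ell\ge\ell_0$:*

- *if $\pi_1\ge1/3$, then $\mathbb E_1W-\mathbb E_2W\ge c$;*
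- *if $\pi_2\le1/R$, then $V(M_1)\ge\beta\sigma_1/2$;*
- *if $\pi_2\le1/R$, $M_1\le d/2$, and $w$ is a truncation with $\gamma>0$, then $V(M_1)-V(M_2)\ge c\sqrt d$.*

*Proof.* In each case we take a sequence of counterexamples and pass to a subsequence along which the normalized parameters converge. By Lemma 7, each component is asymptotically normal.

Suppose that, after an affine normalization, the tail function of $|S|$ under $P$ tends to a continuous, strictly decreasing function $\mathcal F$. Then $W(z_n)\to w(\mathcal F(z))$ whenever $z_n\to z$, except for countably many $z$. Since $W$ is bounded and $Y^2$ is uniformly integrable, the expectations in (7) converge to their Gaussian counterparts. It remains to evaluate these.

For (a) and (b), $|S|/\sqrt d$ tends in law to $|m+Z|$ for some $m\ge0$. The limit of $W$ is a non-decreasing, non-constant function $G(|m+Z|)$ with mean 1. For $m=0$, (7) gives $V'\to\gamma_0$. This proves (a), and also $V(M)\ge cM$ for small $m$. For $m>0$,
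$$V/\sqrt d\to\int_{(0,\infty)}\big(\varphi(a-m)-\varphi(a+m)\big)\,\mathrm dG(a)>0.$$
The limit of $1+\tau V'$ is the variance of a law with a density, so it is positive.

For (c), normalize by $(M_1,\sigma_1)$. Then $\mathcal F=\bar\Phi$, and the limits are given by (2).

For (d), use the same normalization. Let $\pi_1\to\pi\ge1/3$ and $\ell\to\ell_\infty\in[\ell_0,\infty]$. Note that $0\le\sigma_2^2-\sigma_1^2\le2L$.

If $\ell_\infty<\infty$, then $\sigma_2/\sigma_1\to1$ and $\mathcal F(z)=\pi\bar\Phi(z)+(1-\pi)\bar\Phi(z+\ell_\infty)$. With $G=w\circ\mathcal F$, the difference $\mathbb E_1W-\mathbb E_2W$ tends to $\mathbb EG(Z)-\mathbb EG(Z-\ell_\infty)>0$.

If $\ell_\infty=\infty$, then $L/\sigma_2\to\infty$ and $\mathcal F=\pi\bar\Phi$, so $\mathbb E_1W\to\pi^{-1}\int_0^\pi w$. For $\pi<1$ this exceeds 1, and then $\mathbb E_2W\le1$ because $\mathbb E_PW=1$. For $\pi=1$ it equals 1, while $\limsup\mathbb E_2W\le w(1^-)<1$. This proves the first item. The second item is the case $\mathcal F=\bar\Phi$.

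For the third item, $V(M_1)/\sigma_1\to\psi(b)=\beta$ and $V(M_2)/\sigma_2\to\psi(b+\ell_\infty)$, where
$$\psi(z)=\frac{\varphi(z)}{q(1-\tau)+\tau\bar\Phi(z)},\qquad\psi(\infty)=0 .$$
We have $(\log\psi)'=\tau\psi-z$. This equals $-\gamma/\beta<0$ at $z=b$, and it decreases as long as $\psi$ does. So $\psi$ is strictly decreasing on $[b,\infty)$. The claim follows, since both $\sigma_k$ lie in $[\sqrt d/2,\sqrt d]$ and their ratio tends to 1 when $\ell_\infty<\infty$. ∎

We now fix the constants, in this order.

1. Take $g_0=1-\tau$ if $\tau<1$, and $g_0=1/3$ if $\tau=1$.
2. Take $\ell_1$ from Lemma 10(c), with $\varepsilon$ small compared with $1$, $\beta$ and $|\gamma|$.
3. If $\tau<1$, the atoms of $Q$ are $O(1/\sigma)$, so (7) gives $1+\tau V'\ge c_*$ for all large $\sigma$, with $0<c_*\le1$. Put $\ell_0=c_*\ell_1/2$.
4. Take $R\ge10$ large enough for all of the above, for Lemma 8, for Lemma 10(c,d), and for (9) below.

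By Lemma 8, the state stays regular as long as $t\le d^{3/4}$, $\mathbb E_kg\ge g_0$ and $\sigma_k\ge\sigma_0$. The next two subsections are read up to the first failure of these conditions. Their estimates show that no failure occurs before the time $T_2$ defined there.

#### B.1.3 Leaving the Uniform Distribution

Let $T_1$ be the first time at which $M_2\ge R\sqrt d$. Before $T_1$, suppose provisionally that $M_2\ge d^{-1/8}$ and $d^{-3/4}\le L/M_2\le d^{-1/4}$. Then the errors in (8) are $o(L)$, so
$$DM_2=V(M_2)+o(M_2),\qquad DL=(V'(\tilde M)+o(1))\,L$$
for some $\tilde M\in[M_2,M_1]$.

Take any small $\varepsilon>0$, and $r$ from Lemma 10(a). While $M_1\le r\sqrt d$, both $DM_2/M_2$ and $DL/L$ are within $2\varepsilon$ of $\gamma_0$. This stage lasts $O(\log d)$ and changes $L/M_2$ by a factor $d^{O(\varepsilon)}$. By Lemma 10(b), the remaining time until $T_1$ is bounded, and it changes $L/M_2$ by a bounded factor.

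Since $\varepsilon$ is arbitrary, (5) gives $L/M_2=d^{-1/2+o(1)}$ throughout. As $M_2$ increases, the provisional bounds never fail. Using also (6) and (8), at time $T_1=O(\log d)$ we have
$$\ell=d^{-1/2+o(1)},\qquad|\Lambda|\le d^{-1/2+o(1)}.$$

#### B.1.4 The Race Between the Components

Let $T_2$ be the first time after $T_1$ at which $\sigma_1\le R$. From $|DM_1|\le C\sigma_1$ we get $|D\sigma_1|\le C$, with $C$ independent of $R$. So on $[T_1,T_2)$, whenever $|\ell|\le\ell_1$, Lemma 10(c) together with (7) and (8) gives
$$DM_k\ge\beta\sigma_k/2,\qquad D\ell=\gamma_t\ell+\tilde O(1/d),\qquad|\gamma_t-\gamma|\le|\gamma|/2,\qquad1+\tau\gamma_t\ge0.\tag{9}$$

During the first $(\log d)^{2/3}$ units of time, $\ell$ remains $o(1)$. Meanwhile $M_k/d$ reaches $c(\log d)^{2/3}/\sqrt d$, which is much larger than the spread. By Lemma 9, from then on all coordinates of both parameters $\eta$ are at least $d^{-1/2}$ and non-decreasing.

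Note also that $DM_1\ge c\sigma_1$ makes $\sqrt d\arcsin(M_1/d)$ grow at rate at least $c$. So this inequality can hold only for a time $O(\sqrt d)$.

*Case $\gamma<0$.* By (9),
$$|\ell|\le d^{-1/2+o(1)}e^{-c(t-T_1)}+\tilde O(1/d),$$
and $T_2=O(\sqrt d)$. Also $|D\Lambda|\le C|\ell|+\tilde O(1/d)$. Hence
$$|L|\le d^{-1/3}\quad\text{and}\quad|\Lambda|\le d^{-1/3}\qquad\text{at time }T_2.\tag{10}$$

*Case $\gamma>0$, $\tau<1$.* The initial value of $\ell$ dominates the error in (9). So $\ell$ grows geometrically and reaches $\ell_1$ at a time $O(\log d)$. Until then $D\Lambda\ge-\tilde O(1/d)$, because $U$ is non-decreasing. Thus $\pi_1\ge1/3$ at that time.

Afterwards $\ell\ge\ell_0$ until $T_2$. Indeed, by (9), $\ell$ increases whenever it lies in $[\ell_0,\ell_1]$. If $\tau>0$, a step from $\ell\ge\ell_1$ gives $L_{t+\tau}\ge c_*L_t-\tilde O(d^{-1/2})$ while $\sigma_1$ does not increase, so it cannot land below $\ell_0$.

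Lemma 10(d) now gives $D\Lambda\ge c$. So from a time $T'=O(\log d)$ until $T_2$, we have $\pi_2\le1/R$ and $DM_1\ge\beta\sigma_1/3$. Hence $T_2=O(\sqrt d)$. On the other hand $T_2\ge c\sqrt d$, because $DM_1\le C\sqrt d$. Therefore
$$c\sqrt d\le\Lambda\le C\sqrt d\qquad\text{at time }T_2.\tag{11}$$

#### B.1.5 Convergence

Let $n_k=(d-M_k)/2$ be the expected number of negative spins under $P_k$. Put $p=P(\mathcal O)$ and $p_k=P_k(\mathcal O)\ge1-n_k$. On $\mathcal O$, the weight takes its maximal value $W^*=p^{-1}\int_0^pw\ge1$. Consequently
$$-Cn_1\le\mathbb E_1W-\mathbb E_2W\le Cn_2.\tag{12}$$
Fix $p_0<1$ with $w(p_0)<1$.

**Lemma 11 (Final approach).** *For each $A$ there are $\varepsilon_0,c>0$ with the following property. Suppose $P_k(s_i=-1)\le A/d$ for all $i$. Suppose also that either $p\ge p_0$, or the laws of $S$ under $P_k$ and $P$ are within $\varepsilon_0$ in total variation. Then $Dn_k\le-cn_k$.*

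*Proof.* We first show that $W^*-\mathbb E_k[W\mid\mathcal O^c]\ge c$. If $p\ge p_0$, this holds because $W\le w(p_0)$ outside $\mathcal O$. If $p<p_0$, the conditional expectation is within $O(\varepsilon_0)$ of the one under $P$, and
$$W^*-\mathbb E_P[W\mid\mathcal O^c]=\frac{\int_0^p(w-1)}{p(1-p)}.$$
The numerator is a nonzero concave function of $p$ vanishing at 0 and 1, so the ratio is bounded below.

Next, $p_k\ge c$. Considering points with exactly one negative spin gives $1-p_k\ge cn_k$. Both $W$ and $|S|-2\cdot\mathbb 1_{\mathcal O}$ are non-decreasing in $|S|$, so
$$\operatorname{Cov}_k(W,|S|)\ge2\operatorname{Cov}_k(W,\mathbb 1_{\mathcal O})\ge c\,p_k(1-p_k)\ge cn_k.$$
Replacing $|S|$ by $S$ costs at most $Cd\,P_k(S<0)\le Cd\,n_k^j/j!=o(n_k)$, where $j=\lceil d/2\rceil$. The claim follows from (1), since $g$ is bounded. ∎

At time $T_2$ we have $2n_1\le\sigma_1^2\le R^2$ and the state is regular. So $P_1(s_i=-1)\le A/d$ for a constant $A$, and this persists by Lemma 9. If $\gamma<0$, the same holds for component 2 by (10).

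*Proof of part 1.* For $t\ge T_2$, both components have $\kappa^2\le C\max_iP_k(s_i=-1)\le C/d$. Since $g\ge1$ on $\mathcal O$, the quantities $\mathbb E_kg$ and $\mathbb B_Mg$, for $M$ between $M_1$ and $M_2$, are bounded below. Thus (8) gives $|DL|\le C|L|+\tilde O(1/d)$.

By Lemma 7 and a coupling of the two binomial laws, the laws of $S$ under $P_1$ and $P_2$ are within $|L|+C/d$ in total variation. By (10) and Gronwall's inequality, this stays below $d^{-1/4}$ for a time $c_1\log d$, if $c_1$ is small. During this time $|\Lambda|\le d^{-1/5}$ by (6), and Lemma 11 applies to both components.

At the end of this time, $n_1,n_2\le d^{-c}$. Hence $p\ge p_0$ forever, and both $n_k$ keep decaying geometrically. By (6) and (12), the remaining total variation of $\Lambda$ is $O(d^{-c})$. This proves part 1.

*Proof of part 2.* As long as $\pi_2\le\varepsilon_0$, Lemma 11 makes $n_1$ decay geometrically, and (12) gives $D\Lambda\ge-Cn_1$. So over any time interval after $T_2$, $\Lambda$ decreases by at most a constant. By (11), $\pi_2\le e^{-c\sqrt d}$ forever, and $n_1\to0$.

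In particular $p\ge\max(p_0,1/2)$ from some time $T_3=T_2+O(1)$ on. Then $W-c\mathbb 1_{\mathcal O}$ is non-decreasing in $|S|$, and Lemma 9 gives, for component 2,
$$\operatorname{Cov}_2(W,s_i)\ge c\operatorname{Cov}_2(\mathbb 1_{\mathcal O},s_i)=c\,(1-\mu_i)\,P_2(\mathbf 1)\Big(1-e^{-2\sum_{j\ne i}\eta_j}\Big).$$
Since $\eta_j\ge d^{-1/2}$ and $P_2(\mathbf 1)\ge2^{-d}$, we obtain $Dn_2\le-c2^{-d}n_2$. Hence $n_2\to0$. By (11) and (12), $\Lambda$ converges to a limit that is at most $Cd\,2^d$. This proves part 2.

*Proof of part 3.* Here $q<1/2$. For $t\ge T'$ we have $\pi_1\ge9/10$, so Chebyshev's inequality gives $P(S\ge M_1-2\sqrt d)>q$. Thus $W=0$ wherever $|S|<M_1-2\sqrt d$. As long as $L\ge0$, the Hoeffding and Cauchy–Schwarz inequalities give
$$DM_2\le C\sqrt d\;P_2(W>0)^{1/2}\le C\sqrt d\;e^{-L^2/(16d)}.\tag{13}$$

At time $T'$ we have $M_2=O(\sqrt d\log d)$. Until $M_1$ exceeds $d/2$, the last item of Lemma 10(d) gives $L\ge c\sqrt d\,(t-T')$. By (13), $M_2$ gains only $O(\sqrt d)$ in this period. After that, $L\ge d/4$ as long as $M_2\le d/4$, so $M_2$ gains $o(1)$ until $T_3$. Hence $M_2=O(\sqrt d\log d)$ at time $T_3$.

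From $T_3$ on, $W=\mathbb 1_{\mathcal O}/p$. Since $P_2(\pm\mathbf 1)\le2^{-d}e^{\pm M_2}$, we get
$$\mathbb E_2W\le C2^{-d}e^{M_2},\qquad DM_2\le Cd\,2^{-d}e^{M_2}.$$
So during a period of length $2^de^{-C\sqrt d\log d}$, the mean $M_2$ gains at most 1, $\mathbb E_2W=o(1)$, and $D\Lambda\ge c$. Afterwards $\Lambda$ loses at most a constant. Together with part 2, this gives the estimate on $\pi_{\min}$.

In the original coordinates, the optimum approached by component 2 has probability
$$\pi_2P_2(\mathbf 1)+\pi_1P_1(-\mathbf 1)\le\min(\pi_2,\,2^{-d}e^{M_2})+2^{-d}.$$
Use the bound on $M_2$ up to the end of the long period, and the bound on $\pi_2$ after it. ∎

### B.2 Proof of Theorem 5 (Threshold for Gaussian Mixtures)

Constants may now depend on $f$ and $d$. When $\tau=0$, "the update" means the time-one map of the flow.

#### B.2.1 Extension to Zero Variance

By (4), we may use the coordinates
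$$\pi_1,\qquad\ell=\log(v_2/v_1),\qquad u=(r,z_1,G_1,z_2,G_2),\quad\text{where }r=\sqrt{v_1}.$$
Let $f_q$ be the current $q$-quantile of $f$. Put $\xi_k=f_q/v_k$ and $q_k=P_k(f\le f_q)$, so that $\pi_1q_1+\pi_2q_2=q$.

Keep $\xi_k$ and all coordinates other than $r$ in compact sets, and let $r$ be small. Then the selected set has one piece near each minimum. In the coordinates of component $k$, its own piece is a bounded set given by $v_k^{-1}f(x_k+\sqrt{v_k}A_kz)\le\xi_k$. By Taylor's formula, this is a deformation of the ball $|z|^2\le\xi_k$ that is smooth through $r=0$. The other piece lies at distance of order $1/r$. Its contributions to the Gaussian moments vanish with all their derivatives at $r=0$.

The Gaussian mass of a ball has positive derivative in the radius. By the implicit function theorem, $\xi_k$ is therefore a smooth function of the state, and (1) extends smoothly across $r=0$.

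#### B.2.2 Linearization

By rotational symmetry, the surface $\mathcal S=\{u=0\}$ is invariant. On it $q_k=F(\xi_k)$, and (1) gives the relative rate of change
$$\frac{Dv_k}{v_k}=-a(\xi_k),\qquad a(x)=\frac{2xF'(x)/d}{q(1-\tau)+\tau F(x)},\qquad\frac{2xa'(x)}{a(x)}=d-x-\tau d\,a(x).\tag{14}$$
Since $d\,a(\xi)=d-\mathbb E[\chi\mid\chi\le\xi]$, the sign of $a'(\xi)$ is that of $\tau_d-\tau$.

The points with $u=0$ and $\ell=0$ form a line of fixed points. There $g$ is the non-increasing function $1-\tau+\tau\mathbb 1_{\chi\le\xi}/q$ of $\chi=|z|^2$. For $\tau>0$, let
$$\lambda=\frac{\mathbb E[g\chi]}{\mathbb E\chi},\qquad\nu=\frac{\mathbb E[g\chi^2]}{\mathbb E\chi^2}.$$
These are the means of $g$ under chi-square laws with $d+2$ and $d+4$ degrees of freedom, so $0<\nu<\lambda<1$.

One step multiplies $v_k$ by $\lambda$. By Proposition 2 and rotational symmetry, it multiplies a small mean by $\lambda$ and a small traceless part of the covariance by $\nu$. After the normalization (4), the linearization is triangular, with the following multipliers:

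| Direction | Multiplier |
|---|---|
| $r$ and $z_k$ | $\sqrt\lambda$ |
| $G_k$ | $\nu/\lambda$ |
| $\ell$ | $m=1+\tau\xi a'(\xi)/\lambda$ |
| $\pi_1$ | $1$ |

By Proposition 2, applied on $\mathcal S$ to the statistic $|z|^2$, the new variance of a component has positive derivative in the old one when $g$ is fixed. So $m>0$.

For the flow, the corresponding rates are the derivatives of these multipliers at $\tau=0$. They are negative in the $u$ directions, and the rate of $\ell$ is $\xi a'(\xi)$. In that case put $m=e^{\xi a'(\xi)}$. In all cases, $m<1$ if $\tau>\tau_d$ and $m>1$ if $\tau<\tau_d$.

Near the fixed point with $\pi_1=\pi^*$, in a suitable norm on $u$, the update (denoted by a prime) thus satisfies
$$|u'|\le\vartheta|u|,\qquad\ell'=(m+o(1))\,\ell+O(|u|),\qquad|\pi_1'-\pi_1|\le C(|\ell|+|u|).\tag{15}$$
Here $\vartheta<1$, and $o(1)$ tends to 0 with the size of the neighborhood.

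If $m<1$, then $u$ and $\ell$ decay geometrically and $\pi_1$ moves by $O(\varepsilon)$ in total. This proves part 1.

#### B.2.3 The Unstable Case

Now let $\tau<\tau_d$. In particular $\tau<1$.

*Almost every orbit develops a lag.* We use the center-stable manifold theorem (Shub, 1987, Theorem III.7). It states that a fixed point of a smooth local diffeomorphism has a neighborhood with the following property: all points whose forward orbit stays in it lie on an embedded $C^1$ disc, tangent to the generalized eigenspaces of modulus at most 1. Here this disc has codimension one. So for fixed $K$ and small $\delta$, almost every orbit leaves the box
$$|\ell|\le\delta,\qquad|u|\le\delta,\qquad|\pi_1-\pi^*|\le K\delta.$$

Since $m>1$, summing (15) up to the exit time gives $\sum(|\ell|+|u|)\le C(\delta+\varepsilon)$. Take $K$ large, then $\delta$ small, then $\varepsilon\ll\delta$. The exit must then occur through $|\ell|>\delta$, with $|u|=O(\varepsilon)$. So the exit point is within $O(\varepsilon)$ of a fixed compact set $\mathcal K\subset\mathcal S\cap\{\ell\ne0,\ 0<\pi_1<1\}$.

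*On $\mathcal S$, the lag tends to infinity.* By symmetry assume $\ell>0$. The update preserves the order of the variances, so $\ell$ stays positive and $\xi_2<\xi<\xi_1$.

Since $a'(\xi)>0$, the lag increases whenever it is small, uniformly in $\pi_1$. One update changes $\ell$ by a bounded amount, because $a$ is continuous, tends to 0 at 0 and at $\infty$, and satisfies $1-\tau a>0$. By compactness, a lag that is not small cannot be sent arbitrarily close to 0. So $\ell$ is bounded below along the orbit.

It follows that $q_1-q_2\ge c$, so $\pi_2\to0$ and $\xi_1\to\xi$. At a critical point of $a$, the last expression in (14) vanishes and has derivative $-1$. It is positive at $\xi$, so it is positive on $(0,\xi]$, and $a$ is strictly increasing there. Hence eventually $a(\xi_1)-a(\xi_2)\ge c$, and $\ell\to\infty$.

*A large lag is never recovered.* Consider a state with $r>0$ in which $|u|$ and $\pi_2$ are small and $\ell=\ell_*$ is large. Restart time at 0.

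Component 2 affects component 1 only through $q_1=q+O(\pi_2)$. For any such input, $(r,z_1,G_1)=0$ is fixed, and the linearization there is close to the contraction computed above. So while $\pi_2$ stays small, $(r,z_1,G_1)$ remains small and tends to 0, with $r_t\le Cr_0e^{-ct}$.

Use affine coordinates in which component 2 is standard normal at time 0. In them, the selected set has volume at most $Ce^{-d\ell_*/2}e^{-ct}$. As long as the moments of component 2 stay near their initial values, its density times $1+|x|^2$ is bounded. Then
$$\mathbb E_2[W(1+|x|^2)]\le Ce^{-d\ell_*/2}e^{-ct}.$$
Since $\mathbb E_2g\ge1-\tau$, equation (1) shows that these moments move by $O(e^{-d\ell_*/2})$ in total. So for large $\ell_*$ they do stay near their initial values, $\mathbb E_2W\le1/2$ at all times, and $\pi_2$ decreases geometrically. The mixture converges to $\delta_{x_1}$.

The conditions on $|u|$, $\pi_2$ and $\ell$ used here are open. Every orbit starting in $\mathcal K$ meets them, or their mirror image, in finite time. By continuity, so does every orbit starting in a neighborhood of $\mathcal K$. For small $\varepsilon$ this neighborhood contains the exit points, which proves part 2. ∎
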